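# THE ORDER OF MESH INDEPENDENCE OF SEMISMOOTH NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast discrete semismooth Newton iterates approach the iterates in function space as the mesh is refined. The setting is a box-constrained semilinear elliptic control problem on $(0,1)^n$, $n=2,3$, with piecewise constant controls. Errors are measured for the states, in the maximum norm and uniformly in the iteration index. We assume that the continuous process converges with uniformly invertible derivatives and that its switching surfaces are regular and interior. The discrete solutions then converge with every order below two, but in general the iterates do not. On uniform meshes, and for switching surfaces of nonzero Gaussian curvature, they converge with the lattice point exponent $2n/(n+1)$. For $n=3$ this order is exact as soon as one iterate is discontinuous. In both dimensions, no sequence of quasi-uniform meshes gives a higher order for all Hölder continuous data. Using volume fractions in the derivative restores every order below two without changing the discrete solution.

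**Key words.** Mesh independence principle, semismooth Newton method, optimal control, lattice points, discrepancy.

**AMS subject classifications.** 65J15, 49M15, 49M25, 11P21.

## 1. Introduction.

We consider Newton methods for the control problem

$$
\begin{aligned}
&\text{minimize}\quad \tfrac12\|u-u_d\|_{L^2}^2+\tfrac\lambda2\|y\|_{L^2}^2\\
&\text{subject to}\quad -\Delta u+f(u)=y,\quad u\in H_0^1(\Omega),\quad \alpha\le y\le\beta .
\end{aligned}\tag{1.1}
$$

Here $\Omega=(0,1)^n$ with $n\in\{2,3\}$, $\lambda>0$, $\alpha<\beta$, $f\in C^3(\mathbb R)$, $f'\ge0$, and $u_d\in C^{0,\gamma}(\bar\Omega)$ for some $\gamma\in(0,1)$. Let $u(y)$ be the state, and define the scaled adjoint state $p(y)\in H_0^1(\Omega)$ by

$$-\Delta p+f'(u(y))\,p=\lambda^{-1}(u_d-u(y)).$$

With $P$ the projection onto $[\alpha,\beta]$, the first order conditions read

$$G(y):=y-P(p(y))=0 .\tag{1.2}$$

The operator $G$ is semismooth in $L^2(\Omega)$ [5, 16], which leads to the following method. We state it without a stopping test.

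**ALGORITHM 1.1.**

0. Choose $y^0$. For $k=0,1,2,\dots$:
1. Set $p^k=p(y^k)$, $D^k=\chi_{\{\alpha<p^k<\beta\}}$, and $M^k=I-D^kp'(y^k)$.
2. Solve $M^k(y^{k+1}-y^k)=-G(y^k)$.

For smooth equations, the principle of Allgower, Böhmer, Potra, and Rheinboldt [1] compares the two Newton sequences directly. The discrete iterates approximate the continuous ones with the order of the discretization, uniformly in $k$, and the agreement of the iteration counts follows from this. An affine invariant theory is given in [20]. In [3] the distance between the two sequences is estimated for generalized equations, where each step solves a linearized variational inequality.

For (1.2), Hintermüller and Ulbrich [7] proved under strict complementarity that any prescribed linear rate holds on balls of mesh-independent radius. In their experiment they also observed that the convergence history stabilizes under refinement and that the iteration count is constant. Mixed constraints are treated in [6], orders of convergence with respect to $k$ in [17], and variational discretization in [8]. Problems for which mesh independence fails are studied in [12]. The results of [6, 7, 17] compare each sequence with its own limit. To our knowledge, the question answered by [1] in the smooth case has not been asked for (1.2): *with what order do the discrete iterates converge to the continuous ones?*

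For the discretization of [7] one might expect the states to converge with order two, since the optimal states do [11]. We show that this is false. Suppose that Algorithm 1.1 converges with uniformly invertible $M^k$ and that the switching surfaces

$$\Gamma^k=\{p^k=\alpha\}\cup\{p^k=\beta\}$$

and their limit are regular and interior (Assumption 3.1). For the states in the maximum norm we prove the following.

- On quasi-uniform meshes the order is at least one, and no larger exponent holds in general. For all but countably many tolerances, the iteration counts agree on fine meshes.
- On uniform meshes the order is at least $2n/(n+1)$ if the switching surfaces have nonzero Gaussian curvature. For $n=3$ it is then exactly $3/2$, unless all iterates are continuous. For $n=2$ and $u_d\in C^{1,\gamma}$, simple inflection points cost at most a logarithm.
- No sequence of quasi-uniform meshes improves on $2n/(n+1)$ for all Hölder continuous $u_d$, even under the curvature condition.
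- A change of the discrete derivative in the cells cut by the switching surfaces gives every order below two, on all quasi-uniform meshes and without a curvature condition.

The reason for the loss is that $y^{k+1}$ generally jumps across $\Gamma^k$, whereas the solution is continuous. The discrete method locates the jump by testing barycenters, so on a uniform mesh it counts lattice points. The exponent $2n/(n+1)$ is that of van der Corput [19] and Hlawka [9]. We adapt their exponential sum method to a singular weight and to surfaces of class $C^{2,\gamma}$. The role of flat points with rational normals in lattice point problems is known from [2, 13], and our lower bound for arbitrary meshes uses the disjoint caps argument of Schmidt [15].

Section 2 introduces the discrete algorithms. In section 3 the error of the iterates is reduced to a discrepancy, which is estimated for uniform meshes in section 4. Section 5 contains the lower bounds. The elliptic estimates are proved in the appendix.

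## 2. Discretization.

Let $\mathcal T_h$ be conforming simplicial meshes of $\Omega$ that are quasi-uniform, that is, $\operatorname{diam}T\le Ch$ and $|T|\ge ch^n$. The barycenter of $T$ is denoted by $x_T$. Let $Y_h$ be the space of piecewise constant functions and $\Pi_h$ the $L^2$-projection onto $Y_h$. For $y\in L^2(\Omega)$, let $u_h(y)$ and $p_h(y)$ solve the Galerkin discretizations of the state and adjoint equations by continuous piecewise linear elements. Up to the factor $\lambda$, the discrete equation of [7] is

$$G_h(y_h):=y_h-P(\Pi_hp_h(y_h))=0,\qquad y_h\in Y_h .$$

Since $\Pi_hp_h=p_h(x_T)$ on $T$, the method of [7] takes the following form.

**ALGORITHM 2.1.**

0. Set $y_h^0=\Pi_hy^0$. For $k=0,1,2,\dots$:
1. Set $p_h^k=p_h(y_h^k)$. Choose $D_h^k\in Y_h$, $0\le D_h^k\le1$, with $D_h^k|_T=1$ if $p_h^k(x_T)\in(\alpha,\beta)$ and $D_h^k|_T=0$ if $p_h^k(x_T)\notin[\alpha,\beta]$.
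2. With $M_h^k=I-D_h^k\Pi_hp_h'(y_h^k)$, solve $M_h^k(y_h^{k+1}-y_h^k)=-G_h(y_h^k)$.

We also study a variant. It resolves the inactive set inside the cells, as is done in [8], but keeps the space $Y_h$ and the equation $G_h=0$.

**ALGORITHM 2.2.** Proceed as in Algorithm 2.1, but with $D_h^k=\Pi_h\chi_{\{\alpha<p_h^k<\beta\}}$.

For either algorithm, the quantity of interest is

$$\operatorname{err}_h^k=\|u_h(y_h^k)-u(y^k)\|_\infty .$$

Throughout, $\varepsilon\in(0,1/2)$ is arbitrary but fixed, and

$$\eta=h^{2-\varepsilon},\qquad d=n-1,\qquad \kappa=\frac{2n}{n+1},\qquad W=W^{2,4}(\Omega)\subset C^1(\bar\Omega).$$

Positive constants $c,C$ are independent of $h$. In sections 3 and 4 they are also independent of $k$.

Let $S$ be the inverse of the Dirichlet Laplacian and $g(x,\xi)\ge0$ its Green's function. Odd reflection reduces $S$ to a periodic problem. Hence $S$ maps $L^q$ boundedly into $W^{2,q}$ for $1<q<\infty$, and

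$$|\nabla_\xi g(x,\xi)|\le C|x-\xi|^{-d},\qquad |\partial_\xi^jg(x,\xi)|\le C_j|x-\xi|^{-\sigma-j}\quad(j\ge0).\tag{2.1}$$

Here $\sigma=1$ for $n=3$. For $n=2$ the singularity is logarithmic and we take $\sigma=1/3$. In both cases $\kappa=1+(d-\sigma)/2$.

We work with the norm

$$\|v\|_*=\|Sv\|_\infty\le C\|v\|_{L^2}.$$

Because $g\ge0$, the inequalities $v_1\le v\le v_2$ imply $\|v\|_*\le\max\{\|v_1\|_*,\|v_2\|_*\}$.

**LEMMA 2.3.** *For $y,\tilde y$ in a bounded subset of $L^2(\Omega)$, $v\in L^2(\Omega)$, and $z\in W$:*

a) $c\|y-\tilde y\|_*\le\|u(y)-u(\tilde y)\|_\infty\le C\|y-\tilde y\|_*$.

b) $\|p(y)\|_W\le C$, $\ \|p'(y)v\|_W\le C\|v\|_*$, *and* $\|(p'(y)-p'(\tilde y))v\|_W\le C\|y-\tilde y\|_*\|v\|_*$.

c) $\|zv\|_*\le C\|z\|_W\|v\|_*$.

*For $y$ in a bounded subset of $L^\infty(\Omega)$ and small $h$:*

d) $\|u_h(y)-u(y)\|_\infty+\|p_h(y)-p(y)\|_\infty\le C\eta$ *and* $\|(p_h'(y)-p'(y))v\|_\infty\le C\eta\|v\|_\infty$.

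e) *$p(y)$ is bounded in $C^{2,\gamma}_{\rm loc}(\Omega)$, and in $C^{3,\gamma}_{\rm loc}(\Omega)$ if $u_d\in C^{1,\gamma}(\bar\Omega)$.*

## 3. Convergence of the Iterates under Refinement.

Our hypotheses concern only the continuous process. The initial point need not be close to a solution.

**ASSUMPTION 3.1.**

1. The function $y^0$ is Lipschitz continuous, the operators $M^k$ have uniformly bounded inverses in $L^2(\Omega)$, and $y^k\to\bar y$ in $L^2(\Omega)$.
2. The bounds $\alpha,\beta$ are nonzero and are regular values of $\bar p=p(\bar y)$ and of every $p^k$.

The second condition is stronger than strict complementarity. It keeps the switching surfaces away from $\partial\Omega$, and so excludes the numerical example of [7], where $\beta=0$. Example 5.1 provides an open set of admissible data.

The Newton step can be written as

$$y^{k+1}=P(p^k)+D^kz^k,\qquad z^k=p'(y^k)(y^{k+1}-y^k).\tag{3.1}$$

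Thus $z^k$ is the jump of $y^{k+1}$ across $\Gamma^k$. With $\delta_k=\|y^{k+1}-y^k\|_*$ we have $\|z^k\|_W\le C\delta_k\to0$. Consequently $G(\bar y)=0$, and $(y^k)$ is bounded in $L^\infty$. By Lemma 2.3 b), e) and compactness, $p^k\to\bar p$ in $W$ and in $C^2_{\rm loc}$.

We can therefore fix $t_0>0$ such that the level sets bounding the members of

$$\mathcal E=\big\{\{p^k>b+t\}:\ k\ge0,\ b\in\{\alpha,\beta\},\ |t|\le t_0\big\}$$

lie in one compact subset of $\Omega$, and $|\nabla p^k|\ge t_0$ on them. Locally they are graphs with uniform $C^{2,\gamma}$ bounds.

For Algorithm 2.1 let $(Q_hv)|_T=v(x_T)$, and for Algorithm 2.2 let $Q_h=\Pi_h$. We define the *discrepancy*

$$\vartheta_h=\sup_{E\in\mathcal E}\|Q_h\chi_E-\chi_E\|_* .$$

**THEOREM 3.2.** *Let Assumption 3.1 hold. For small $h$, Algorithms 2.1 and 2.2 are well defined and have the following properties.*

a) *$\sup_k\operatorname{err}_h^k\le C(\vartheta_h+\eta)$. The right side is $O(h)$ for Algorithm 2.1 and $O(h^{2-\varepsilon})$ for Algorithm 2.2.*

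b) $\sup_k\big(\|y_h^k-y^k\|_{L^2}+\|G_h(y_h^k)-G(y^k)\|_{L^2}\big)\le Ch^{1/2}$.

c) *Both algorithms converge to the same zero $\bar y_h$ of $G_h$, and $\|u_h(\bar y_h)-u(\bar y)\|_\infty\le Ch^{2-\varepsilon}$. In the norm $\|v\|_h=\|v\|_*+h\|v\|_\infty$,*

$$\|y_h^{k+1}-\bar y_h\|_h\le C\big(\|y^k-\bar y\|_*+h^{1-\varepsilon}\big)\|y_h^k-\bar y_h\|_h .\tag{3.2}$$

Part b) immediately gives strong mesh independence.

**COROLLARY 3.3.** *Let Assumption 3.1 hold, and let $\tau>0$ differ from all the numbers $\|G(y^k)\|_{L^2}$. For small $h$, Algorithms 1.1, 2.1, and 2.2 need the same number of steps to bring the $L^2$-norm of the residual below $\tau$.*

### 3.1. Proof of Theorem 3.2.

Call $Z\subset\Omega$ a *layer of width $t$* if $|Z\cap B(x,r)|\le Ctr^d$ for all $x$ and $r$. The set

$$\Sigma^k(t)=\big\{\min\{|p^k-\alpha|,|p^k-\beta|\}\le t\big\}$$

is a layer of width $t$. For $E\in\mathcal E$, the cells meeting $\partial E\cap\Omega$ form a layer of width $h$. Summing (2.1) over dyadic annuli gives, for any layer of width $t$,

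$$\int_{Z\cap B(x,r)}g(x,\xi)\,d\xi\le Ctr^{d-\sigma},\qquad \|\chi_Z\|_*\le Ct,\tag{3.3}$$

and $\int_Z|\nabla_\xi g|\,d\xi\le Ct|\log t|$ if $t\le1/2$.

If $\Pi_hv=0$, then $\int gv=\int(g-\Pi_hg)v$. The $L^1$ Poincaré inequality on each cell therefore yields

$$\|v\|_*\le Ch\|v\|_\infty\qquad\text{if }\Pi_hv=0.\tag{3.4}$$

The factor $h$ improves to $h^2|\log h|$ if the cells on which $v\neq0$ form a layer of width $h$. Hence $\vartheta_h\le Ch^2|\log h|$ for Algorithm 2.2. For Algorithm 2.1, (3.3) gives $\vartheta_h\le Ch$.

If $M^kv=r$, then $M^k(v-r)=D^kp'(y^k)r$, so $\|v-r\|_{L^2}\le C\|r\|_*$. Thus

$$c\|v\|_*\le\|M^kv\|_*\le C\|v\|_* .\tag{3.5}$$

We now compare one step of the two processes. Put

$$v^k=y_h^k-y^k,\qquad e_k=\|v^k\|_*,\qquad R=1+|\alpha|+|\beta|+\|y^0\|_\infty+\sup_k\|z^k\|_\infty .$$

**LEMMA 3.4.** *There is $\omega_0>0$ with the following property. If $\|y_h^k\|_\infty\le R$ and $\omega:=e_k+h\le\omega_0$, then $M_h^k$ is invertible, $\|y_h^{k+1}\|_\infty\le R$, and*

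$$\|M^kv^{k+1}-(D_h^k-D^k)z^k\|_*\le C(\eta+\delta_ke_k+e_k^2),\tag{3.6}$$

$$\|v^{k+1}-(D_h^k-D^k)z^k\|_\infty\le C\omega,\tag{3.7}$$

$$\|D_h^k-D^k\|_*\le C(e_k+\eta+\vartheta_h).\tag{3.8}$$

*Proof.* 1. *Invertibility.* Let $\tilde p=p(y_h^k)$. By Lemma 2.3,

$$\|\tilde p-p^k\|_W\le Ce_k,\qquad\|p_h^k-\tilde p\|_\infty\le C\eta.\tag{3.9}$$

For both algorithms it follows that $D_h^k=D^k$ outside $\Sigma^k(C\omega)$. Lemma 2.3 also gives

$$\|\Pi_hp_h'(y_h^k)v-p'(y^k)v\|_\infty\le C\omega\|v\|_\infty,$$

and so $\|(M_h^k-M^k)v\|_*\le C\omega\|v\|_\infty$ by (3.3). If $v\in Y_h$ and $M_h^kv=r$, then (3.5) and the equation itself show

$$\|v\|_*\le C\|r\|_*+C\omega\|v\|_\infty,\qquad \|v\|_\infty\le\|r\|_\infty+C\|v\|_*+C\omega\|v\|_\infty .$$

For small $\omega_0$ we conclude that

$$\|v\|_\infty\le C\|r\|_\infty,\qquad\|v\|_*\le C(\|r\|_*+\omega\|r\|_\infty).\tag{3.10}$$

Hence $s_h=y_h^{k+1}-y_h^k$ exists, and $\|s_h\|_\infty\le C$.

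2. *Expansion of the step.* We have $y_h^{k+1}=P(\Pi_hp_h^k)+D_h^k\Pi_hz_h$ with $z_h=p_h'(y_h^k)s_h$. The function $\tilde z=p'(y_h^k)s_h$ is bounded in $W$ and satisfies $\|z_h-\tilde z\|_\infty\le C\eta$. Moreover,

$$\tilde z-z^k=p'(y^k)(v^{k+1}-v^k)+(p'(y_h^k)-p'(y^k))s_h.\tag{3.11}$$

The last term is bounded in $W$ by $Ce_k(\delta_k+e_k+e_{k+1})$. In particular, $\|\tilde z-z^k\|_\infty\le C(e_k+e_{k+1})$.

Write $\approx$ for equality up to a term whose $*$-norm is at most $C(\eta+\delta_ke_k+\omega^2+\omega e_{k+1})$. Then

$$
\begin{aligned}
P(\Pi_hp_h^k)&\approx P(\Pi_h\tilde p)\approx\Pi_hP(\tilde p)\approx P(\tilde p)\\
&\approx P(p^k)+D^k(\tilde p-p^k)\approx P(p^k)+D^kp'(y^k)v^k .
\end{aligned}
$$

The first relation is (3.9), the third is (3.4), and the fifth is Lemma 2.3 b). In the second and fourth, the difference is $O(\omega)$ and vanishes outside $\Sigma^k(C\omega)$, because $P$ is piecewise affine. There (3.3) applies. This separation of the cut cells follows [11].

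Similarly,

$$
\begin{aligned}
D_h^k\Pi_hz_h&\approx D_h^k\Pi_h\tilde z\approx D_h^k\tilde z\approx D_h^kz^k+D^k(\tilde z-z^k)\\
&\approx D_h^kz^k+D^kp'(y^k)(v^{k+1}-v^k).
\end{aligned}
$$

Here the second relation uses (3.4) and $D_h^k\in Y_h$. The third applies (3.3) to $(D_h^k-D^k)(\tilde z-z^k)$, and the fourth uses (3.11). Adding the two chains and subtracting (3.1) gives

$$M^kv^{k+1}\approx(D_h^k-D^k)z^k .$$

The right side has $*$-norm $O(\omega)$. By (3.5), $e_{k+1}\le C\omega+C\omega e_{k+1}$, so $e_{k+1}\le C\omega$ for small $\omega_0$. This proves (3.6). It also gives $\|\Pi_hz_h-z^k\|_\infty\le C\omega$, from which (3.7) and $\|y_h^{k+1}\|_\infty\le R$ follow.

3. *The inactive sets.* Choose $t=C(e_k+\eta)$ with $\|p_h^k-p^k\|_\infty<t\le t_0$. For both algorithms we can write $D_h^k=H^\alpha-H^\beta$ with

$$Q_h\chi_{\{p^k>b+t\}}\le H^b\le Q_h\chi_{\{p^k>b-t\}},\qquad b\in\{\alpha,\beta\}.$$

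Both bounds are within $\vartheta_h+Ct$ of $\chi_{\{p^k>b\}}$ in the $*$-norm. Since $g\ge0$, so is $H^b$. This proves (3.8). □

We return to the theorem. By (3.4), $e_0\le Ch^2$. As long as Lemma 3.4 applies, (3.5), (3.6), (3.8), and Lemma 2.3 c) give

$$e_{k+1}\le C_1(\delta_k+e_k)e_k+C_1(\delta_k\vartheta_h+\eta).$$

Choose $k_0$ with $C_1\delta_k\le1/4$ for $k\ge k_0$. For small $h$, the first $k_0$ steps give $e_k\le C(\vartheta_h+\eta)$. Afterwards the coefficient of $e_k$ is at most $1/2$ while $C_1e_k\le1/4$. By induction the lemma applies for all $k$, and

$$\sup_ke_k\le C(\vartheta_h+\eta)\le Ch,\qquad\limsup_{k\to\infty}e_k\le C\eta.\tag{3.12}$$

Part a) follows from Lemma 2.3 a), d). Part b) follows from (3.7), because $D_h^k-D^k$ is supported in a set of measure $O(h)$ and $G_h(y_h^k)-G(y^k)=v^k+O(h)$.

For c), let $\tilde y\in Y_h$ with $\|\tilde y\|_\infty\le R$, and put $s=\tilde y-y_h^k$. Lemma 2.3 b), d) give

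$$\|p_h(\tilde y)-p_h^k\|_\infty\le C\|s\|_h,\qquad \|p_h(\tilde y)-p_h^k-p_h'(y_h^k)s\|_\infty\le C(\|s\|_*^2+\eta\|s\|_\infty).$$

The function $P(\Pi_hp_h(\tilde y))-P(\Pi_hp_h^k)-D_h^k\Pi_h(p_h(\tilde y)-p_h^k)$ is bounded by $C\|s\|_h$ and vanishes outside $\Sigma^k(C\|s\|_*+Ch)$. Therefore

$$\|G_h(\tilde y)-G_h(y_h^k)-M_h^ks\|_h\le C(\|s\|_*+h^{1-\varepsilon})\|s\|_h.\tag{3.13}$$

By (3.10) and (3.12), the inverses of $M_h^k$ are uniformly bounded in $\|\cdot\|_h$. Taking $\tilde y=y_h^{k+1}$, we obtain

$$\|y_h^{k+2}-y_h^{k+1}\|_h\le C(\delta_k+h^{1-\varepsilon})\|y_h^{k+1}-y_h^k\|_h .$$

So $y_h^k$ converges to a zero $\bar y_h$ of $G_h$, and $\|\bar y_h-\bar y\|_*\le C\eta$ by (3.12). Finally, let $\tilde y$ be the limit of either algorithm. Then (3.13) yields (3.2) with $\tilde y$ in place of $\bar y_h$. The factor in (3.2) is below $1/2$ for large $k$ and small $h$, so the limits coincide. □

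## 4. Uniform Meshes.

We call the meshes *uniform* if $1/h\in\mathbb N$ and every cube $h(j+[0,1]^n)$, $j\in\mathbb Z^n$, carries a scaled translate of one fixed subdivision of $[0,1]^n$. Let $\bar\Gamma=\{\bar p=\alpha\}\cup\{\bar p=\beta\}$.

**ASSUMPTION 4.1.** The Gaussian curvature (for $n=2$, the curvature) of $\bar\Gamma$ and of every $\Gamma^k$ is nowhere zero.

**THEOREM 4.2.** *Let Assumption 3.1 hold, and consider Algorithm 2.1 on uniform meshes with small $h$.*

a) *Under Assumption 4.1, $\ \sup_k\operatorname{err}_h^k\le Ch^{2n/(n+1)}$.*

b) *If $n=2$, $u_d\in C^{1,\gamma}(\bar\Omega)$, and the curvature of $\bar\Gamma$ and of every $\Gamma^k$ has only simple zeros, then $\sup_k\operatorname{err}_h^k\le Ch^{4/3}|\log h|$.*

### 4.1. Proof of Theorem 4.2.

By Theorem 3.2 it suffices to estimate $\vartheta_h$. We have $p^k\to\bar p$ in $C^2_{\rm loc}$, and in case b) in $C^3_{\rm loc}$. After reducing $t_0$, the curvature hypotheses therefore hold uniformly on $\mathcal E$. Fix $E\in\mathcal E$ and $x\in\Omega$. We have to bound

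$$\int_\Omega g(x,\xi)\,(Q_h\chi_E-\chi_E)(\xi)\,d\xi .$$

1. *Localization.* The integrand is supported in a layer of width $h$. Multiply $g$ by a smooth cutoff that vanishes on $B(x,\sqrt h)$ and equals one outside $B(x,2\sqrt h)$. By (3.3), this changes the integral by $O(h^{1+(d-\sigma)/2})=O(h^\kappa)$.

Next use a partition of unity subordinate to a bounded number of small boxes of fixed size. Write $\xi=(\xi',\xi_n)$. After permuting and reflecting coordinates, we may assume that $E=\{\xi_n>\varphi(\xi')\}$ in an enlarged box, with $\varphi$ bounded in $C^{2,\gamma}$. In case a), $\nabla\varphi$ is uniformly bi-Lipschitz. In case b), either this holds, or $\varphi$ is bounded in $C^3$ and $|\varphi'''|\ge c$. The localized weight $\tilde g\ge0$ satisfies

$$|\partial^j\tilde g(\xi)|\le C_j\,\rho(\xi')^{-\sigma-j},\qquad\rho(\xi')=|x'-\xi'|+\sqrt h.\tag{4.1}$$

Put $a(\xi')=\tilde g(\xi',\varphi(\xi'))$. Since $\sigma<d$, we have $h^d\sum_{j'}\rho(hj')^{-\sigma}\le C$, the sum being taken over the box.

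2. *Reduction to exponential sums.* For $\zeta\in[0,1]^n$, let $\hat\zeta$ be the barycenter of the reference simplex containing $\zeta$. The localized integral equals

$$\int_{[0,1]^n}h^n\sum_{j\in\mathbb Z^n}\tilde g(h(j+\zeta))\big[\chi_E(h(j+\hat\zeta))-\chi_E(h(j+\zeta))\big]\,d\zeta,$$

where $E$ may be replaced by the whole epigraph of $\varphi$. For each $j'$, the bracket is nonzero for only $O(1)$ values of $j_n$, and the corresponding points are within $Ch$ of $(hj',\varphi(hj'))$. By (4.1) and $\rho\ge\sqrt h$, replacing the weight by $a(hj')$ costs $O(h^{3/2})$.

Set $\theta_\zeta=\varphi(h(j'+\zeta'))/h-\zeta_n$ and $\psi(t)=t-\lfloor t\rfloor-\frac12$. The sum of the bracket over $j_n$ is

$$\lfloor\theta_\zeta\rfloor-\lfloor\theta_{\hat\zeta}\rfloor=\theta_\zeta-\theta_{\hat\zeta}-\psi(\theta_\zeta)+\psi(\theta_{\hat\zeta}).$$

Since $\int(\zeta-\hat\zeta)\,d\zeta=0$, we have $\int(\theta_\zeta-\theta_{\hat\zeta})\,d\zeta=O(h)$, which contributes $O(h^2)$. It remains to bound $X=h^n\sum_{j'}a(hj')\psi(\theta_\zeta)$ uniformly in $\zeta$.

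By [18], for every $L\in\mathbb N$ there are trigonometric polynomials $\psi^-\le\psi\le\psi^+$ of degree at most $L$ whose mean is $O(1/L)$ and whose $m$th coefficient is $O(1/|m|)$ for $m\ne0$. As $a\ge0$, we obtain

$$|X|\le Ch\Big(\frac1L+\sum_{m=1}^L\frac{|X_m|}m\Big),\qquad X_m=h^d\sum_{j'}a(hj')\,\mathrm e^{2\pi im\tilde\varphi(hj')/h},\tag{4.2}$$

where $\tilde\varphi=\varphi(\cdot+h\zeta')$. We choose $L=\lfloor h^{1-\kappa}\rfloor$. Then $1/L$ and $(hL)^{d/2}$ are both $O(h^{\kappa-1})$.

3. *Boxes with nonzero curvature.* Let $1\le m\le L$ and $\delta=\sqrt{h/m}$. Fix $\phi\in C_c^\infty(\mathbb R^d)$ with integral one, and insert $1=\delta^{-d}\int\phi((hj'-\xi')/\delta)\,d\xi'$ into $X_m$. This leads to the functions

$$F_{\xi'}(t)=\phi(t)\,a(\xi'+\delta t)\exp\Big(\frac{2\pi i}{\delta^2}\big[\tilde\varphi(\xi'+\delta t)-\tilde\varphi(\xi')-\delta\nabla\tilde\varphi(\xi')\cdot t\big]\Big).$$

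Since $\delta\le\sqrt h\le\rho$, (4.1) shows that $\|F_{\xi'}\|_{C^{2,\gamma}}\le C\rho(\xi')^{-\sigma}$. Hence

$$|\hat F_{\xi'}(\tau)|\le C\rho(\xi')^{-\sigma}(1+|\tau|)^{-2-\gamma}.$$

As $2+\gamma>d$, Poisson summation applies and gives

$$|X_m|\le C\int\rho(\xi')^{-\sigma}K(\nabla\tilde\varphi(\xi'))\,d\xi',\qquad K(\tau)=\sum_{\nu\in\mathbb Z^d}\Big(1+\frac{|\tau-\nu/m|}\delta\Big)^{-2-\gamma}.$$

The function $K$ has period $1/m$ in each variable, and its integral over a period cell is $C\delta^d$.

Substitute $\tau=\nabla\tilde\varphi(\xi')$. If $\tau_0$ is the image of the point of the box nearest to $x'$, then $\rho\ge c(|\tau-\tau_0|+\sqrt h)$. Summing over the period cells, we find

$$|X_m|\le C\delta^d\Big(h^{-\sigma/2}+\sum_{1\le|\nu|\le Cm}(|\nu|/m)^{-\sigma}\Big)\le C(h/m)^{d/2}\big(h^{-\sigma/2}+m^d\big).$$

Now (4.2) gives $|X|\le Ch\big(1/L+h^{(d-\sigma)/2}+(hL)^{d/2}\big)\le Ch^\kappa$. This proves a).

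4. *Boxes with $n=2$ and $|\varphi'''|\ge c$.* We use van der Corput's test [4, Theorem 2.2]: if $\mu\le|\Phi''|\le2\mu$ on an interval $J$, where $0<\mu\le1$, then

$$\Big|\sum_{j\in J\cap\mathbb Z}\mathrm e^{2\pi i\Phi(j)}\Big|\le C\big(|J|\mu^{1/2}+\mu^{-1/2}\big).$$

The set $\{l\le|\tilde\varphi''|\le2l\}$ consists of at most two intervals of length $O(l)$. Apply the test there with $\mu=mhl$, for dyadic $l\ge(h/m)^{1/3}$, and estimate the remaining terms trivially. For every subinterval $J$ of the summation range this gives

$$h\Big|\sum_{j\in J\cap\mathbb Z}\mathrm e^{2\pi im\tilde\varphi(hj)/h}\Big|\le C\big((mh)^{1/2}+(h/m)^{1/3}\big).$$

Outside $B(x,\sqrt h)$ we have $g\le C|\log h|$ and $|\nabla_\xi g|\le C/\rho$. So the total variation of $a$ is $O(|\log h|)$. Summation by parts and (4.2) yield $|X|\le Ch^{4/3}|\log h|$, which proves b). □

## 5. Sharpness of the Orders.

This section concerns Algorithm 2.1. We first show that the hypotheses can be met with a prescribed surface $\Gamma^0$ and a nonzero jump at a prescribed point.

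**EXAMPLE 5.1.** Let $f=0$ and $\alpha<0<\beta$. Take $0\le p^*\in C_c^\infty(\Omega)$ with $\beta$ as a regular value, and put

$$y^*=P(p^*),\qquad u_d^*=Sy^*-\lambda\Delta p^*.$$

Then $y^*$ solves (1.1) for $u_d=u_d^*$, and $p(y^*)=p^*$.

Let $(u_d,y^0)$ be close to $(u_d^*,y^*)$ in $C^{0,\gamma}\times L^\infty$, with $y^0$ Lipschitz. By strong convexity, the solution $\bar y$ is close to $y^*$ in $L^2$, so $\bar p$ is close to $p^*$ in $W$. The inverses

$$(M^k)^{-1}=I-D^kS(\lambda I+SD^kS)^{-1}S$$

are uniformly bounded, and

$$M^k(y^{k+1}-\bar y)=P(p^k)-P(\bar p)-D^k(p^k-\bar p).$$

With $t=\|p^k-\bar p\|_\infty$, the right side is bounded by $t$ and supported in a set of measure $O(t)$. Hence $\|y^{k+1}-\bar y\|_{L^2}\le C\|y^k-\bar y\|_{L^2}^{3/2}$, and the iterates converge.

By Lemma 2.3 and interpolation, all $p^k$ and $\bar p$ stay close to $p^*$ in $W$ and in $C^2_{\rm loc}$. They stay close in $C^3_{\rm loc}$ if $u_d$ is close to $u_d^*$ in $C^{1,\gamma}$. Thus Assumption 3.1 holds, and the respective curvature hypothesis of Theorem 4.2 is inherited from $\{p^*=\beta\}$.

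In particular, take $y^0=y^*+sv$ and $u_d=u_d^*+sSv$, with $v\in C_c^\infty(\Omega)$ and small $s\ne0$. Then $p^0=p^*$ and $z^0=s\lambda^{-1}S^2(M^0)^{-1}v$. For any $x_0\in\Gamma^0$, the functional $v\mapsto(S^2(M^0)^{-1}v)(x_0)$ is continuous and nonzero on $L^2$. We can therefore arrange that $z^0(x_0)\ne0$.

The next lower bound holds on every sufficiently fine uniform mesh.

**THEOREM 5.2.** *Let Assumption 3.1 hold and let the meshes be uniform. Suppose that $x_0\in\Gamma^k$, that $z^k(x_0)\ne0$, and that the normal at $x_0$ is parallel to an integer vector. Suppose further that, over its tangent plane at $x_0$, the surface $\Gamma^k$ is the graph of $\varphi(\xi)=q(\xi)+o(|\xi|^m)$, where $q\ne0$ is a homogeneous polynomial of degree $m\ge2$. Then*

$$\operatorname{err}_h^{k+1}\ge ch^{1+1/m}\qquad\text{for all small }h.$$

*Proof.* We find a ball on which $D_h^k$ is invariant under a translation and $D^k$ is not.

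Let $b=p^k(x_0)$ and $\mu=|\nabla p^k(x_0)|$, and let $\nu\in\mathbb Z^n$ point in the direction of $\nabla p^k(x_0)$. Use coordinates $x=x_0+\xi+s\nu/|\nu|$ with $\xi\perp\nu$, and put $\rho=h^{1/m}$. For $|x-x_0|=O(\rho)$ we have

$$p^k-b=(\mu+o(1))(s-\varphi(\xi)).$$

By (3.9) and (3.12), $p_h^k-p^k=\mu t_h+o(h)$ there, with a number $t_h=O(h)$. Hence

$$p_h^k-b=(\mu+o(1))\big(s+t_h-q(\xi)+o(h)\big).\tag{5.1}$$

Choose $\tau\in\mathbb Z^n$ with $\tau\perp\nu$ and $q(\tau)\ne0$. The heights $s(x_T)$ lie in at most $N$ cosets of $(h/|\nu|)\mathbb Z$, where $N$ is the number of simplices per cube. Define $\theta_1>1$ by $|q(\tau)|(\theta_1^m-1)=1/|\nu|$. As $\theta$ runs through $[1,\theta_1]$, the number $h\theta^mq(\tau)$ covers a full period. So we can choose $\theta=\theta(h)$ in this interval with

$$|s(x_T)+t_h-h\theta^mq(\tau)|\ge\frac h{2N|\nu|}\qquad\text{for all }T.\tag{5.2}$$

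Let $x_1=x_0+\theta\rho\tau$. On $B(x_1,3r\rho)$ we have

$$q(\xi)=h\big(\theta^mq(\tau)+O(r)\big),\qquad\partial_\tau q(\xi)=\rho^{m-1}\big(m\theta^{m-1}q(\tau)+O(r)\big).$$

Fix a sufficiently small $r>0$, independent of $h$. By (5.1) and (5.2), for barycenters in this ball the sign of $p_h^k(x_T)-b$ is nonzero and depends only on $s(x_T)$.

Take $\ell\in h\mathbb N\tau$ with $r\rho/2\le|\ell|\le r\rho$. Translation by $\ell$ maps cells to cells and preserves $s$. Therefore $D_h^k(x+\ell)=D_h^k(x)$ on $B(x_1,r\rho)$.

On the same ball, $\varphi(\xi+\ell)-\varphi(\xi)$ has one sign and modulus at least $ch$, while $\varphi=O(h)$. So $D^k(x+\ell)-D^k(x)$ has one sign, and it has modulus one on a subset of $B(x_1,r\rho/2)$ of measure at least $ch\rho^d$.

Let $\phi_0\ge0$ be a standard cutoff supported in $B(x_1,r\rho)$ and equal to one on $B(x_1,r\rho/2)$. For $\phi=\phi_0(\cdot-\ell)-\phi_0$ we obtain

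$$\Big|\int\phi\,(D_h^k-D^k)\Big|\ge ch\rho^d .$$

On the support of $\phi$ we have $z^k=z^k(x_0)+O(\rho)$, and $D_h^k-D^k$ is supported in a layer of width $h$. Thus (3.7) gives

$$\Big|\int\phi\,v^{k+1}\Big|\ge ch\rho^d-Ch\rho^n .$$

On the other hand, $|\int\phi\,v^{k+1}|\le\|\Delta\phi\|_{L^1}e_{k+1}\le C\rho^{n-2}e_{k+1}$. Hence $e_{k+1}\ge ch\rho$. Since $\eta=o(h^{3/2})$, Lemma 2.3 a), d) complete the proof. □

**COROLLARY 5.3.** *Let Assumptions 3.1 and 4.1 hold and let the meshes be uniform. If $y^{k+1}$ is discontinuous, then $\operatorname{err}_h^{k+1}\ge ch^{3/2}$ for small $h$. In this case, for $n=3$,*

$$ch^{3/2}\le\sup_k\operatorname{err}_h^k\le Ch^{3/2}.$$

*Proof.* By (3.1), $z^k\ne0$ on a relatively open part of $\Gamma^k$. The Gauss map is a local diffeomorphism, so this part contains a point with a rational normal direction. Apply Theorem 5.2 with $m=2$, and Theorem 4.2. □

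**REMARK 5.4.** Example 5.1 and Theorem 5.2 with large $m$ show that Assumption 3.1 alone implies no order above one. With $n=2$, $m=3$, and a simple inflection point whose tangent is rational, they show that Theorem 4.2 b) is sharp up to the logarithm. For a fixed smooth planar problem with nonzero curvature and a discontinuous iterate, we only locate the order in $[4/3,3/2]$. Determining it is a question of the same kind as Gauss's circle problem.

Finally, we show that other meshes cannot improve the exponent $\kappa$.

**THEOREM 5.5.** *Let $(\mathcal T_h)$ be any sequence of quasi-uniform meshes with $h\to0$, and let $\kappa'>2n/(n+1)$. Let $f=0$ and $\alpha<0<\beta$. Then there are $\gamma\in(0,1)$, $u_d\in C^{0,\gamma}(\bar\Omega)$, and $y^0$ satisfying Assumptions 3.1 and 4.1 such that $\operatorname{err}_h^1$ is not $O(h^{\kappa'})$, however $D_h^0$ is chosen in Algorithm 2.1.*

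*Proof.* We may assume that $\kappa'<2$ and choose $\varepsilon$ so that $\eta\le h^{\kappa'}$. Choose $\gamma$ with

$$\kappa_\gamma:=\frac{n(2+\gamma)}{n+1+\gamma}<\kappa'.$$

Take the data of Example 5.1 with $\Gamma^0$ a sphere and $z^0\ne0$ on a closed ball $B\subset\Omega$ centered on $\Gamma^0$. Let $V$ be the Banach space of $C^{2,\gamma}$ functions supported in $B$. For $w\in V$, replacing $u_d$ by $u_d-\lambda\Delta w$ changes $p^0$ to $p^*+w$.

Let $U$ be a small ball about zero in $V$. For $w\in U$ both assumptions hold, and Lemma 3.4 applies at $k=0$ with uniform constants. Moreover, $z^0\in W$ depends continuously on $w$, so $|z^0|\ge c$ on $B$.

Fix $0\le\phi\in C_c^\infty(\operatorname{int}B)$ with $\phi=1$ on $\frac12B$, and define

$$E(w)=\{p^*+w>\beta\},\qquad\Lambda_h(w)=\int\phi\,\big(Q_h\chi_{E(w)}-\chi_{E(w)}\big).$$

1. *A uniform bound.* Suppose that the assertion fails for every $w\in U$. Let $U_j$ be the set of $w\in U$ such that, for each $h\le1/j$, some admissible $D_h^0$ gives $e_1\le jh^{\kappa'}$. These sets cover $U$. By Baire's theorem, one of them is dense in a ball $U'\subset U$.

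For $w$ in this set $U_j$, (3.5) and (3.6) give $\|(D_h^0-D^0)z^0\|_*\le Ch^{\kappa'}$. Testing with $\phi/z^0$, which is bounded in $W$, yields

$$\Big|\int\phi\,\big(1-D_h^0-\chi_{E(w)}\big)\Big|\le Ch^{\kappa'}.\tag{5.3}$$

Now let $w$ be any point of the concentric ball $U''$ of half the radius. Fix $w_*\in V$ equal to one near $\operatorname{supp}\phi$, and let $C_2\eta$ be a uniform bound for $\|p_h^0-p^0\|_\infty$. For small $h$, choose $w^\pm\in U_j$ within distance $\eta$ of $w\pm(C_2+2)\eta w_*$. On $\operatorname{supp}\phi$ we then have

$$1-D_h^0(w^-)\le Q_h\chi_{E(w)}\le1-D_h^0(w^+).$$

Also $|E(w^\pm)\,\triangle\,E(w)|\le C\eta$. Hence (5.3) implies

$$|\Lambda_h(w)|\le Ch^{\kappa'}\qquad\text{for all }w\in U''\text{ and all small }h.\tag{5.4}$$

2. *Disjoint caps.* Let $w_0$ be the center of $U''$. For small $\delta$, choose at least $c\delta^{-d}$ points $x_i\in\partial E(w_0)$ with disjoint balls $B(x_i,2\delta)\subset\frac12B$. Let $\phi_1\ge0$ be smooth and supported in the unit ball, with $\phi_1(0)>0$. Put

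$$w_i=r\delta^{2+\gamma}\phi_1\big((\cdot-x_i)/\delta\big).$$

For a small fixed $r>0$, we have $w_0+\sum_{i\in J}w_i\in U''$ for every index set $J$.

The caps $Z_i=E(w_0+w_i)\setminus E(w_0)$ have measure comparable to $\delta^{n+1+\gamma}$. Choose $\delta^{n+1+\gamma}$ as a fixed multiple of $h^n$, so small that $|Z_i|\le\frac12\min_T|T|$. Since $h=o(\delta)$,

$$\Lambda_h\Big(w_0+\sum_{i\in J}w_i\Big)-\Lambda_h(w_0)=\sum_{i\in J}\Big(\sum_{x_T\in Z_i}|T|-|Z_i|\Big).$$

The $i$th term equals $-|Z_i|$ if $Z_i$ contains no barycenter, and it is at least $|Z_i|$ otherwise. At least half of the terms have the same sign. For this index set $J$, the sum has modulus at least $c\delta^{2+\gamma}\ge ch^{\kappa_\gamma}$. This contradicts (5.4). □

## Appendix A. Proof of Lemma 2.3.

For $a\ge0$ in a bounded subset of $L^\infty$, let $S_a=(-\Delta+a)^{-1}$. The maximum principle gives $|S_av|\le S|v|$. The identities

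$$S_a=S(I-aS_a)=(I-S_aa)S,\qquad S=(I+Sa)S_a,\qquad S_a-S_{\tilde a}=S_a(\tilde a-a)S_{\tilde a}$$

show that $S_a:L^\infty\to W$ is bounded, that $\|S_av\|_\infty$ is equivalent to $\|v\|_*$, and that

$$\|(S_a-S_{\tilde a})v\|_W\le C\|a-\tilde a\|_\infty\|v\|_* .$$

a) Monotonicity of $f$ gives $|u(y)|\le S|y-f(0)|\le C$. Moreover, $u(y)-u(\tilde y)=S_a(y-\tilde y)$, where $a$ is a difference quotient of $f$.

b) With $u=u(y)$ and $a=f'(u)$,

$$p(y)=\lambda^{-1}S_a(u_d-u),\qquad p'(y)v=-S_a\big[(\lambda^{-1}+f''(u)p(y))\,S_av\big].\tag{A.1}$$

The first two bounds follow at once. The third follows because $f'(u)$, $f''(u)$, and $p$ are Lipschitz continuous as maps from the $*$-norm to $L^\infty$.

c) With $V=Sv$, the product rule gives

$$S(zv)=zV+2S\operatorname{div}(V\nabla z)-S(V\Delta z).$$

Now use $\sup_x\|\nabla_\xi g(x,\cdot)\|_{L^1}<\infty$ and the boundedness of $S:L^4\to L^\infty$.

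d) On quasi-uniform meshes of convex polygons and polyhedra, the Ritz projection has norm $O(|\log h|)$ with respect to $L^\infty$ [10, 14]. Combine this with the interpolation estimate in $W^{2,q}$ for large $q$. For the Galerkin approximation $S_h$ of $S$ we obtain $\|S_h-S\|_{L^\infty,L^\infty}\le C\eta$.

By a Neumann series, $I+S_ha$ is then uniformly invertible on $L^\infty$ for small $h$. The Galerkin approximation $(I+S_ha)^{-1}S_h$ of $S_a$ therefore also has error $O(\eta)$.

Let $K$ bound $|u(y)|$, and modify $f$ outside $[-K-1,K+1]$ so that $f'$ is bounded and nonnegative. With a difference quotient $a$ of the modified function,

$$(I+S_ha)(u_h-u)=(S_h-S)(y-f(u)).$$

Thus $\|u_h-u\|_\infty\le C\eta$. For small $h$ the modification is inactive, and by uniqueness $u_h$ is the original discrete state. The remaining estimates follow by comparing (A.1) with its discrete counterpart.

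e) The functions $u(y)$ and $p(y)$ are bounded in every $W^{2,q}$ with $q<\infty$, hence in $C^{1,\gamma}(\bar\Omega)$. Apply the interior Schauder estimates to $-\Delta p=\lambda^{-1}(u_d-u)-f'(u)p$. □
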